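# On Asymptotically Optimal Bandwidth Selectors under $L_1$ and $L_p$ Loss in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bandwidth which minimizes the mean integrated squared error can be estimated with relative error $n^{-1/2}$. We find the best possible relative error, with its exact local minimax constant, when the square is replaced by any power $1\le p<\infty$ of the absolute error. The kernel is Epanechnikov's or one of its integer powers. The density $f$ is positive on the line, $\log f$ has more than $17/4$ derivatives of moderate growth, and the tails are regular, of exponential type or of power type with index above $\max(1,2/p)$. In this setting the rate $n^{-1/2}$ is attainable locally uniformly if and only if $\int f^{p-1}<\infty$. Under $L_1$ loss it is therefore never attainable. The best rate is then $n^{-1/2}(\log n)^{1/4}$ near a normal density, and is slower by a power of $n$ for power tails. A plug-in selector attains the best constant for every $p>1$ and can be tuned arbitrarily close to it for $p=1$. With fewer than $17/4$ derivatives, no selector reaches $n^{-1/2}$ even up to logarithmic factors.

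## 1. Introduction

The main success of the theory of bandwidth selection is that a nonparametric tuning problem can be solved at the parametric rate. Song, Seog and Cho (1991) and Hall, Sheather, Jones and Marron (1991) showed this by expanding the mean integrated squared error (MISE) beyond its leading terms and estimating the resulting functionals with higher order kernels. See also Chiu (1991) and Jones, Marron and Park (1991). Hall and Marron (1991) proved that the rate $n^{-1/2}$ is best possible, and Fan and Marron (1992) found the best constant.

These results all rest on the fact that MISE is quadratic in the density. Song, Seog and Cho mention, and set aside, the $L_1$ criterion of Devroye and Györfi (1985), which is scale invariant and measures errors in probabilities. For that criterion, Hall and Wand (1988) and Devroye (1989) gave selectors that are optimal to first order, and Devroye and Lugosi (1996) gave one that is asymptotically within a factor three of optimal for every density. To our knowledge, the best rate of selection has not been determined for any $p\ne2$.

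In this paper we find the rate and the constant for all $1\le p<\infty$, for smooth positive densities with regular tails and the usual polynomial kernels. The answer is governed by

$$V_n=\int f\,(f+n^{-4/5})^{p-2}.\tag{1.1}$$

The best relative error has order $(V_n/n)^{1/2}$, with an extra factor $(\log n)^{1/2}$ when $p=1$ and the tails are of power type. For $p=2$ we have $V_n=1$, which is why the tails play no part in the classical rate. For $p=1$, $V_n$ is essentially the length of the region in which a kernel window is expected to contain data, and it diverges.

Our construction keeps the two-part plan of Song, Seog and Cho, but both parts change. The expansion of the risk must retain an exact Poisson term, which comes from windows holding only a few observations. That term is not a smooth functional, and it must be estimated efficiently far out in the tails.

Several tools are borrowed. Estimating a functional by a Taylor expansion about a pilot, with an unbiased quadratic term, goes back to Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1997), as does the exponent $17/4$. Berrett and Samworth (2023) treat efficient functional estimation on unbounded supports. Poisson approximation of $L_p$ errors is used by Beirlant and Mason (1995), and smoothing on a transformed scale by Wand, Marron and Ruppert (1991).

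Section 2 gives the notation and the first order plug-in method. Section 3 contains the selector, the theorems and their proofs. Section 4 evaluates the results for standard densities.

## 2. Plug-in Method

### 2-1. Mathematical Formulation and Notations

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\hat f_h(x)=n^{-1}\sum_jK_h(x-X_j)$ with $K_h=K(\cdot/h)/h$. Throughout,

$$K(v)=K_0(1-v^2)_+^q,\qquad q\in\{1,2,\dots\},\qquad \int K=1 .$$

This includes the Epanechnikov, biweight and triweight kernels. Put $R=\int K^2$, $\mu_j=\int v^jK$, $\lambda_2=\int v^2K^2$ and $\lambda_3=\int K^3$. Fix $1\le p<\infty$. The risk is

$$M_n(h;f)=E\int|\hat f_h-f|^p,$$

and $h_n(f)$ denotes any of its minimizers over $h>0$. We write $Z$ for a standard normal variable and $C^s$ for the Hölder space of order $s$.

**Definition 2.1.** (1) A positive density $f$ has *smoothness of order $s$* if, for some $C$ and all $u$,

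$$\|\log f\circ\sinh\|_{C^s[u-1,u+1]}\le C\{1+|\log f(\sinh u)|\}^C.\tag{2.1}$$

(2) It has *regular tails* if, for some $\gamma\ge0$ and $\alpha_\pm>0$,

$$-xf'(x)/f(x)\sim\alpha_\pm|x|^\gamma\qquad(x\to\pm\infty),\tag{2.2}$$

where $\alpha_\pm>\max(1,2/p)$ if $\gamma=0$. The tails are of *exponential type* if $\gamma>0$ and of *power type* if $\gamma=0$.

Finite normal mixtures, the logistic density, and Student densities with more than one degree of freedom satisfy both conditions for all $s$ and $p$. The distance of another density $g$ from $f$ is measured by $\|g/f-1\|_s$, where $\|v\|_s=\|v\circ\sinh\|_{C^s(\mathbb R)}$.

### 2-2. Plug-in Method

Put $\varepsilon=n^{-1/5}$ and $h=\varepsilon e^y$. The normal approximation to $\hat f_h(x)$ replaces $\varepsilon^{-2p}M_n(h;f)$ by

$$\Gamma(y)=\int\phi(y;f)\,dx,\qquad \phi(y;f)=E\big|\tfrac12\mu_2e^{2y}f''+(Re^{-y}f)^{1/2}Z\big|^p .$$

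On $a\ge0$, $\sigma>0$, the function $E|a+\sigma Z|^p$ is convex, is nondecreasing in $a$, and has a positive derivative in $\sigma$. Hence $\Gamma''>0$. Since $\Gamma\to\infty$ at both ends, it has a unique minimizer $y_0$. Write $\Gamma_2=\Gamma''(y_0)$. For $p=1$, the method of Hall and Wand (1988) estimates $y_0$ by substituting pilot estimates of $f$ and $f''$.

Regard $\dot\phi=\partial_y\phi$ at $y=y_0$ as a function of $(f,f'')$. The influence function of the equation $\Gamma'(y_0)=0$ is

$$\psi=\frac{\partial\dot\phi}{\partial f}+\frac{d^2}{dx^2}\frac{\partial\dot\phi}{\partial f''}.\tag{2.3}$$

In the tails $\psi$ behaves like a multiple of $f^{p/2-1}$, so its variance is infinite when $\int f^{p-1}=\infty$. The normal approximation, however, fails where $nhf(x)$ is bounded. To find the true difficulty of the problem we need an expansion that is valid there as well.

## 3. The Proposed Bandwidth Selector

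### 3-1. The Proposed Bandwidth Selector

Let $S$ be the sum of $K(v)$ over the points $v$ of a Poisson process of intensity $N=e^t$, and define

$$\Pi(t)=E|S-N|^p,\qquad \Psi=\Pi'-p\Pi .$$

For a positive function $g$, put

$$N=nhg(x),\qquad t=\log N=y+\log\{g(x)/\varepsilon^4\},\qquad \tau=\mu_2e^{2y}g''/(2\sqrt g).$$

With $D_k(\tau)=\partial_\tau^kE|\tau+(Re^{-y})^{1/2}Z|^p$, let

$$\phi_0=g^{p/2}\{D_0(\tau)-D_0(0)\},\qquad \phi_1=-\tfrac12g^{p/2+1}D_2(\tau),$$

$$\phi_2=g^{p/2}\Big\{\frac{g^2D_4(\tau)}8+\frac{\lambda_2e^yg''D_2(\tau)}{4g}+\frac{\lambda_3e^{-2y}D_3(\tau)}{6\sqrt g}\Big\}-\frac{\mu_4e^{4y}}{24}\,g'''\,\frac d{dx}\{g^{(p-1)/2}D_1(\tau)\}.$$

Write $\ell=\log n$ and $H=e^{\sqrt\ell}$. Let $\theta=\theta_0(g/(H\varepsilon^4))$, where $\theta_0$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. Our approximation to $\varepsilon^{-2p}M_n(h;g)$ is

$$A_n(y;g)=\varepsilon^{2p}e^{-py}\int\Pi(t)\,dx+\int\theta\,(\phi_0+\varepsilon\phi_1+\varepsilon^2\phi_2)\,dx.\tag{3.1}$$

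For $p=2$, and without the cutoff $\theta$, this is the normalized form of expansion (3.2) of Song, Seog and Cho. We estimate the root of $G_n=\partial_yA_n$.

Suppose that $f$ has smoothness of order $s>17/4$. Let $U$ be a smooth symmetric kernel supported in $[-1,1]$, of order greater than $s+1/2$. Choose

$$\beta=\tfrac18\ \text{ if }p>1,\qquad \tfrac1{2s+1}<\beta\le\tfrac18\ \text{ if }p=1.\tag{3.2}$$

We work on the scale $x=\sinh u$. The observations become $Y_j=\operatorname{arsinh}X_j$, and a density $g$ becomes $F(u)=g(\sinh u)\cosh u$. Let $\eta_i(u)=\eta(Hu-i)$, $i\in\mathbb Z$, be a smooth nonnegative partition of unity with $\eta$ supported in $[-1,1]$. Put $u_i=i/H$ and $J_i=[u_i-2/H,u_i+2/H]$.

*Step 1.* Let $m_i$ be the number of the first $\lfloor n/\ell\rfloor$ values $Y_j$ that fall in $J_i$. Call $i$ *active* if $m_i\ge n^{1/20}$. All sums over $i$ run over active indices. Set

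$$a_i=m_i^{-2/19},\qquad b_i=m_i^{-\beta},\qquad d_i=m_i^{-1/9}\exp(\ell^{2/3}).$$

Let $\bar F_i$ be the kernel estimate from these $\lfloor n/\ell\rfloor$ values with kernel $U$ and bandwidth $a_i$, and let $\bar g_i$ be its version on the $x$ scale.

*Step 2.* Define the local functionals

$$T_i(y;F)=\int\eta_i\big\{\varepsilon^{2p}e^{-py}(U_{b_i}*\Psi)(t)+\theta\,\partial_y(\phi_0+\varepsilon\phi_1)\big\}dx,\qquad T_i^*(y;F)=\varepsilon^2\int\eta_i\,\theta\,\partial_y\phi_2\,dx.$$

Write $T_i=\int\Phi_i(y,u,F,F',F'')\,du$, and put

$$\psi_i(y;F)=\sum_{j=0}^2\Big(-\frac d{du}\Big)^j\frac{\partial\Phi_i}{\partial F^{(j)}},\qquad Q_i(y;F)=\frac{\partial^2\Phi_i}{\partial (F'')^2}.$$

A bar denotes evaluation at $\bar F_i$. Let $P_n$ be the empirical measure of the remaining $Y_j$. Let $W_i(u)$ be the average, over distinct pairs of them, of

$$\{(U_{d_i})''(u-Y_j)-\bar F_i''(u)\}\{(U_{d_i})''(u-Y_k)-\bar F_i''(u)\}.$$

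The estimate of $G_n$ is

$$\hat G(y)=\sum_i\Big\{\bar T_i+\bar T_i^*+\int\bar\psi_i\,(dP_n-\bar F_i\,du)+\frac12\int\bar Q_iW_i\,du\Big\}.\tag{3.3}$$

*Step 3.* Let $\bar y$ minimize the convex function $\sum_i\int\eta_i\phi(y;\bar g_i)\,dx$, and let $\hat y$ be the smallest zero of $\hat G$ in $[\bar y-1,\bar y+1]$. If any of these quantities is undefined, put $\hat y=0$. The proposed selector is $\hat h=\varepsilon e^{\hat y}$.

To state its variance, let $x_-<0<x_+$ be the two solutions, for large $n$, of $n^{4/5}e^{y_0}f(x)=K_0$, and let $r_\pm=f(x_\pm)/|f'(x_\pm)|$. Define $\sigma_n(\beta)$ in three cases.

(a) If $\int f^{p-1}<\infty$,

$$\Gamma_2^2\,\sigma_n^2(\beta)=\operatorname{Var}_f\psi(X_1).$$

(b) If $p>1$ and $\int f^{p-1}=\infty$, then with $N=n^{4/5}e^{y_0}f(x)$,

$$\Gamma_2^2\,\sigma_n^2(\beta)=e^{-py_0}\int f^{p-1}N^{-p}\,\Psi'(\log N)^2\,dx .$$

(c) If $p=1$,

$$\Gamma_2^2\,\sigma_n^2(\beta)=e^{-y_0}\sum_\pm\Big\{\frac R{8\pi}|x_\pm|+\frac{4\beta K_0^3e^{-4K_0}}q\,r_\pm\log(n^{1/5}|x_\pm|)\Big\}.$$

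Only case (c) depends on $\beta$. In the following statements, $f$ has regular tails and smoothness of order $s>17/4$.

**Theorem 3.1.** Let $\beta$ satisfy (3.2), and let the sample be drawn from any densities $g_n$ with $\|g_n/f-1\|_s\to0$. Then

$$\frac{\sqrt n}{\sigma_n(\beta)}\Big\{\frac{\hat h}{h_n(g_n)}-1\Big\}\to N(0,1)\quad\text{in distribution.}$$

**Theorem 3.2.** Let $\sigma_n^*=\sigma_n(1/(2s+1))$, and let $\mathcal B_n$ be the set of densities $g$ with $\|g/f-1\|_s\le1/\log n$. Let $\mathcal L$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then

$$\lim_{n\to\infty}\ \inf_{\tilde h}\ \sup_{g\in\mathcal B_n}E_g\,\mathcal L\Big(\frac{\sqrt n}{\sigma_n^*}\Big\{\frac{\tilde h}{h_n(g)}-1\Big\}\Big)=E\mathcal L(Z),$$

where the infimum is over all bandwidth selectors. Moreover $\sigma_n^{*2}\asymp V_n$, except that $\sigma_n^{*2}\asymp V_n\log n$ when $p=1$ and $\gamma=0$. In particular, some selector has relative error $O_P(n^{-1/2})$ uniformly on $\mathcal B_n$ if and only if $\int f^{p-1}<\infty$.

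**Theorem 3.3.** For every $4<s'<17/4$ and $\delta>0$ there is $c>0$ such that, for large $n$, every selector $\tilde h$ satisfies

$$\sup_{\|g/f-1\|_{s'}\le\delta}P_g\Big\{\Big|\frac{\tilde h}{h_n(g)}-1\Big|\ge c\,n^{-4(s'-2)/(4s'+1)}\Big\}\ge\frac14 .$$

The exponent $4(s'-2)/(4s'+1)$ is less than $1/2$.

**Remark 3.1.** Theorem 3.1 may be applied with a smaller $s$. Hence $\beta=1/8$ and a kernel $U$ of order 6 serve for every $s>17/4$. This selector uses no knowledge of the smoothness or of the tails. It has the best rate for every $p\ge1$ and the best constant for every $p>1$.

**Remark 3.2.** For $p=2$, case (a) gives $\frac4{25}\{\int(f^{(4)})^2f/(\int f''^2)^2-1\}$, the constant of Fan and Marron (1992).

**Remark 3.3.** The second term in case (c) comes from the two points at which the bump produced by one isolated observation has the same height as $f$. The influence function of the Poisson term has an inverse square root singularity there. This is why the best constant under $L_1$ loss depends on $s$.

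### 3-2. Proofs

We write $a\lessapprox b$, or $a=\tilde O(b)$, if $|a|\le H^Cb$ for some constant $C$ and all large $n$. Powers of $\ell$ are $\tilde O(1)$, and $H^C\exp(-\ell^{2/3})\to0$. The variable $y$ ranges over a fixed but arbitrary compact interval $I\supset[y_0-2,y_0+2]$. The density $g=g_n$ satisfies $\|g/f-1\|_s\to0$. Lemmas 3.2 and 3.3 use only $s>4$.

Put $\rho=(1+x^2)^{-1}$. By (2.1),

$$|g^{(j)}|\le Cg\rho^{j/2}(1+|\log g|)^C,\qquad j\le4.\tag{3.4}$$

By (2.2), there is $\alpha>\max(1,2/p)$ with $-xg'/g\ge\alpha$ outside a fixed bounded interval. Thus $g\le C\rho^{\alpha/2}$, and $(g+g^{p/2})(1+|\log g|)^C$ has an integrable majorant. On each tail, $t$ is a monotone function of $x$, with $|dx/dt|\asymp|x|^{1-\gamma}$ and $|d\log|x|/dt|\le1/\alpha$. Consequently

$$|dx/dt|\asymp r_\pm\ \text{ for bounded }t,\qquad |dx/dt|\le Cr_\pm e^{-t/\alpha}\ \text{ for }t\le0.\tag{3.5}$$

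With $r=r_++r_-$, it follows for each fixed $t_1$ that

$$V_n\asymp\int_{t>t_1}g^{p-1}dx\ge c\,\varepsilon^{4p-4}r,\qquad \varepsilon^{2p}r\to0,\qquad 1/r\lessapprox1.\tag{3.6}$$

We compute absolute moments from characteristic functions. Fix an integer $\kappa>p/2$ and write $(1-\cos z)^\kappa=\sum_{|j|\le\kappa}c_je^{\mathrm ijz}$. By scaling, there is $C_p$ such that the linear functional

$$\Lambda\chi=C_p\int_0^\infty\sum_jc_j\chi(jz)\,z^{-1-p}\,dz\tag{3.7}$$

maps a characteristic function to the corresponding $p$-th absolute moment. It annihilates odd functions. For any entire $\chi$, the sum in (3.7) vanishes to order $2\kappa$ at zero. Schwarz's lemma therefore gives, for each $a>0$,

$$|\Lambda\chi|\le Ca^{-p}\sup\{|\chi(z)|:\ z\in\mathbb R\text{ or }|z|\le\kappa a\}.\tag{3.8}$$

**Lemma 3.1.** Let $\omega(t)=N(1+N)^{p/2-1}$, where $N=e^t$. Then $\Pi'$ is locally absolutely continuous, $|\Pi|+|\Pi'|\le C\omega$, and the following hold.

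(i) For large $t$ and $k\le3$, $\Pi^{(k)}(t)=(p/2)^kE|Z|^p(RN)^{p/2}\{1+O(1/N)\}$. For large $-t$, $|\Pi''|\le C\omega$.

(ii) If $p>1$, then $\Pi''$ is locally square integrable. If $p=1$, the same is true of $\Pi''-c_K\Sigma$, where

$$\Sigma(t)=(t_0-t)^{-1/2}\,1\{t<t_0\},\qquad t_0=\log K_0,\qquad c_K=2K_0^2e^{-2K_0}/\sqrt q .$$

(iii) On $[t-1,t+1]$, the norm of $\Psi$ is at most $C\omega(t)$ in the Besov space $B^1_{1,\infty}$, and also in $B^{3/2}_{1,\infty}$ if $p=1$.

**Proof of Lemma 3.1.** Let $S_j$ be the sum of the values of $K$ at $j$ independent uniform points of $[-1,1]$, and let $\pi_j$ be its density for $j\ge1$. Then

$$\Pi=\sum_{j\ge0}P_j(N)\,E|S_j-N|^p,\qquad P_j(N)=e^{-2N}(2N)^j/j!,$$

$$\pi_1(z)=(2qK_0)^{-1}(z/K_0)^{1/q-1}\{1-(z/K_0)^{1/q}\}^{-1/2},\qquad0<z<K_0 .$$

Thus $\pi_1\in L_{1+c}$ and $|\hat\pi_1(z)|\le C|z|^{-c}$ for some $c>0$. The function $z\pi_1$ is bounded on $(0,K_0/2]$, and lies in $B^{1/2}_{1,\infty}$ and in $L_a$ for all $1\le a<2$. By symmetry of the summands,

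$$z\pi_j=j\,(z\pi_1)*\pi_{j-1},\qquad j\ge2 .$$

Hence $z\pi_j$ is at most $Cj$ on $(0,K_0/2]$ and has $B^{1/2}_{1,\infty}$ norm at most $Cj$. For $j\ge2$ its $L_2$ norm is also at most $Cj$, by Young's inequality.

First let $N$ be bounded above. The term $j=0$ is $N^pe^{-2N}$. The other weights and their $t$-derivatives are $O(N)$ and decay faster than any power of $j$. This gives the bounds on $\Pi$ and $\Pi'$. It also shows that $\Pi''$ equals $O(N)$ plus

$$N^2\sum_{j\ge1}P_j(N)\,\partial_N^2E|S_j-N|^p.\tag{3.9}$$

The last derivative is $2\pi_j(N)$ if $p=1$, and $p(p-1)(|\cdot|^{p-2}*\pi_j)(N)$ if $p>1$. For $N\le K_0/4$ it is $O(j^C/N)$, as is seen for $p>1$ by splitting the convolution at distance $N/2$ from $N$. This proves the second part of (i).

For $p>1$, (ii) follows from Young's inequality, since $|\cdot|^{p-2}$ is locally in some $L_{1+c}$. For $p=1$, only the term $j=1$ fails to be square integrable, and the formula for $\pi_1$ shows that it differs from $c_K\Sigma$ by a locally bounded function.

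The first claim of (iii) follows in this range. For the second, (3.9) equals $2\sum_jNP_j(N)\cdot N\pi_j(N)$. The factors $NP_j$ are $O(N^2)$, and changing the variable from $N$ to $t$ multiplies the local $B^{1/2}_{1,\infty}$ norm by $O(1/N)$. The remaining part of $\Pi''$ has a derivative of local $L_1$ norm $O(N)$.

It remains to prove (i) for large $N$, which implies all the other claims there. The characteristic function of $S-N$ is

$$\exp\Big\{N\int(e^{\mathrm izK}-1-\mathrm izK)\,dv\Big\}=e^{-\mathrm izN}\sum_jP_j(N)\hat\pi_1(z)^j .$$

Fix $j_0$ so that $|z|^3|\hat\pi_1(z)|^{j_0}$ is bounded. For $N>j_0K_0+1$, the terms $j<j_0$ contribute to $\Pi$ a smooth function that is exponentially small together with its derivatives. Let $\chi$ be the sum of the terms $j\ge j_0$ in the last display.

For real $|z|\ge1$ and $k\le3$, $\partial_t^k\chi$ is exponentially small in $N$, because $\sup_{|z|\ge1}|\hat\pi_1|<1$. For real $|z|\le1$, the exponent has real part at most $-cNz^2$. Taylor's formula thus gives

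$$\partial_t^k\chi=\partial_t^k\big[e^{-RNz^2/2}\{1+N\lambda_3(\mathrm iz)^3/6\}\big]+O(1/N),$$

uniformly on the real line and on the disc $|z|\le\kappa N^{-1/2}$. The cubic term is odd, so (3.8) with $a=N^{-1/2}$ proves (i). ∎

**Lemma 3.2.** On $I$, the difference $\varepsilon^{-2p}M_n(\varepsilon e^y;g)-A_n(y;g)$ is the sum of a function whose supremum and Lipschitz constant are $\tilde O(\varepsilon^3)$ and a function whose supremum is $O(n^{-2})$.

**Proof of Lemma 3.2.** In this proof every $\tilde O$ bound also holds for the Lipschitz constant in $y$. Since $D_0$ is even, each term of $\phi_0,\phi_1,\phi_2$ contains a factor $g^{p/2+1}$ or $g^{p/2}g''/g$. By (3.4), the integral of $\phi_0+\varepsilon\phi_1+\varepsilon^2\phi_2$ over $\{g\le2H\varepsilon^4\}$ is $\tilde O(\varepsilon^4)$, with or without $\theta$. We divide the line into three zones.

*Zone 1: $g<n^{-C_0}$.* We have $E|\hat f_h-g|^p\le Ch^{1-p}(K_h*g+g)$ and $\Pi\le CN$. For large $C_0$, the risk and the Poisson term each contribute $O(n^{-2})$.

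*Zone 2: $n^{-C_0}\le g\le2H\varepsilon^4$.* Here $N\le CH$. Let $\tilde g(v)=\{g(x+hv)+g(x-hv)\}/2$, so that $\tilde g/g=1+\tilde O(\varepsilon^2\rho)$ on $[-1,1]$. Both $(nh)^pE|\hat f_h(x)-g(x)|^p$ and $\Pi(t)$ are sums over $j$ of integrals of $|\sum_{k\le j}K(v_k)-N|^p$ over $[-1,1]^j$. The respective weights are

$$\binom njh^j\Big(1-h\int_{-1}^1\tilde g\Big)^{n-j}\prod_k\tilde g(v_k)\qquad\text{and}\qquad e^{-2N}\frac{N^j}{j!}.$$

For $j\le H^2$ their ratio is $1+\tilde O(n^{-1}+\varepsilon^2\rho)$. The terms $j>H^2$ contribute $O(Ne^{-H})$. The Poisson terms, and their Lipschitz constants, sum to $\tilde O(N)$. Since $\int N\,dx\le C\varepsilon^{-4}$, the total difference on this zone is

$$\tilde O\Big(\varepsilon^{2p}\int_{\text{Zone 2}}N(n^{-1}+\varepsilon^2\rho)\,dx\Big)=\tilde O(\varepsilon^3).$$

*Zone 3: $g>2H\varepsilon^4$.* Put $\nu=\varepsilon^2/\sqrt g\le H^{-1/2}$. The characteristic function of $(\hat f_h(x)-g(x))/(\varepsilon^2\sqrt g)$ is

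$$\chi(z)=e^{-\mathrm iz/\nu}(1+\xi)^n,\qquad \xi=h\int\{e^{\mathrm iz\nu e^{-y}K(v)}-1\}\,g(x-hv)\,dv.$$

Let $\chi_0$ be the characteristic function of $\nu e^{-y}(S-N)$. The normalized risk at $x$ minus the Poisson term is $g^{p/2}\Lambda(\chi-\chi_0)$.

The bias is exactly

$$K_h*g-g=\tfrac12\mu_2h^2g''+\varepsilon^4B,\qquad B=e^{4y}\tilde K_h*g^{(4)},$$

where $\tilde K(v)=\frac16\int_{|v|}^\infty(z-|v|)^3K(z)\,dz$ is Lipschitz and has integral $\mu_4/24$. Derivatives in $y$ may be placed on $\tilde K_h$, so $B=\tilde O(g\rho)$.

Let $z$ be real with $|z|\le\kappa\ell$, or complex with $|z|\le\kappa$, and put $e_n=\varepsilon^3+\varepsilon^4\rho/\sqrt g$. We have $\xi=\mathrm iz\varepsilon^3\sqrt g+\tilde O(\varepsilon^5)$ and $\nu\ell^3\to0$. Expanding $n\log(1+\xi)$ gives

$$\chi=\chi_0\exp\{\mathrm iz\tau+\Delta+\tilde O(e_n)\},\qquad \Delta=\frac{\mathrm iz\varepsilon^2B}{\sqrt g}+(\mathrm iz)^2\Big(\frac{\varepsilon^2\lambda_2e^yg''}{4g}-\frac{\varepsilon g}2\Big),$$

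$$\chi_0=e^{-Re^{-y}z^2/2}\{1+(\mathrm iz)^3\lambda_3e^{-2y}\nu/6\}+\tilde O(\nu^2).$$

Here $\tau$ is bounded, $\tau\lessapprox\sqrt g\rho$, and $\Delta\lessapprox\varepsilon g+\varepsilon^2\rho$. Hence $\nu^2\tau$ and $\nu\Delta$ are $\tilde O(e_n)$, and

$$\chi-\chi_0=e^{-Re^{-y}z^2/2}\Big[e^{\mathrm iz\tau}\Big\{1+\Delta+\frac{(\mathrm iz)^4\varepsilon^2g^2}8\Big\}-1+(e^{\mathrm iz\tau}-1)\frac{(\mathrm iz)^3\lambda_3e^{-2y}\nu}6\Big]+\tilde O(e_n).\tag{3.10}$$

The remainder is entire and vanishes at zero. Apply (3.7) to it. As in (3.8), the part $z\le\ell$ contributes $\tilde O(\int g^{p/2}e_n\,dx)=\tilde O(\varepsilon^3)$. For real $z$, the inequality $\int(1-\cos zK)\,dv\ge c\min(z^2,1)$ gives

$$|\chi(z)|+|\chi_0(z)|\le2\exp\{-c\min(z^2,N)\}.$$

The part $z>\ell$ therefore contributes $O(n^{-2})$ in supremum norm.

Now $\Lambda$ maps $(\mathrm iz)^k\exp(\mathrm iz\tau-Re^{-y}z^2/2)$ to $D_k(\tau)$. So the main term of (3.10) yields $\phi_0+\varepsilon\phi_1+\varepsilon^2\phi_2$, except that the last term of $\phi_2$ appears as $Bg^{(p-1)/2}D_1(\tau)$. The function $g^{(p-1)/2}D_1(\tau)$ and its $y$-derivative are Lipschitz in $x$ and are $\tilde O(\varepsilon^2)$ outside Zone 3. Also $\int|g^{(4)}|\le C$. Extending the integral to the line and transferring the convolution, we obtain

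$$\int_{\text{Zone 3}}Bg^{(p-1)/2}D_1(\tau)\,dx=\frac{\mu_4e^{4y}}{24}\int g^{(4)}g^{(p-1)/2}D_1(\tau)\,dx+\tilde O(\varepsilon).$$

One integration by parts completes the proof. ∎

**Lemma 3.3.** $A_n$, $G_n$ and $G_n'$ converge to $\Gamma$, $\Gamma'$ and $\Gamma''$ uniformly on $I$. For large $n$, $G_n$ has a unique zero $y_n=y_n(g)$ in $I$, and $y_n\to y_0$. Minimizers $h_n(g)$ exist, and each satisfies

$$\log\{h_n(g)/\varepsilon\}=y_n+\tilde O(n^{-3/5}).$$

**Proof of Lemma 3.3.** Fix a large $t_1$. By (3.5) and Lemma 3.1, the region $t\le t_1$ contributes $O(\varepsilon^{2p}r)=o(1)$ to the Poisson term and to its first two derivatives. On $t>t_1$, Lemma 3.1(i) and dominated convergence give the limit $\int f^{p/2}D_0(0)\,dx$ and its derivatives. Dominated convergence also applies to the second integral in (3.1). This proves the first two assertions.

We next localize the minimizers. We have $\|K_h*g-g\|_{L_p}\ge c\min(h^2,1)$. For small $h$ this follows by testing against a smooth compactly supported $\zeta$ with $\int\zeta''f\ne0$. For other $h$ it follows because $\|K_h*f-f\|_{L_p}$ is continuous, positive, and bounded away from zero as $h\to\infty$.

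For small $h$ and $x\in[0,1]$, we also have $E|\hat f_h(x)-g(x)|\ge c\min\{1,(nh)^{-1/2}\}$. When $nh\ge1$ this follows from the second and fourth moments. When $nh<1$ it follows from $P\{\hat f_h(x)=0\}\ge c$.

Since $M_n$ is continuous in $h$ and $M_n(\varepsilon;g)\le C\varepsilon^{2p}$, minimizers exist, and their values of $y$ lie in a fixed compact interval. Take $I$ to contain it. At a minimizer, Lemma 3.2 and $G_n'\ge c$ give

$$c(y-y_n)^2\le\tilde O(\varepsilon^3)|y-y_n|+O(n^{-2}),$$

which proves the last assertion. ∎

We now collect the properties of the local functionals. Let $F$ correspond to $g$, and put

$$F_i=F(u_i),\qquad w_i=F_i\{g(\sinh u_i)+\varepsilon^4\}^{p/2-1}.$$

A *design* is a set of active indices with numbers $m_i\ge n^{1/20}$, such that $m_i\lessapprox nF_i\lessapprox m_i$ and the inactive intervals $J_i$ have total probability $\tilde O(n^{-19/20})$.

Since $F\le Ce^{-c|u|}$, a design has $\tilde O(1)$ active indices. On an active interval, (2.1) gives $F=F_i\{1+o(1)\}$ and $\|F\|_{C^s}\lessapprox F_i$. It also shows that $g\le n^{-9/10}$ on inactive intervals. From (1.1),

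$$w_i\le C,\qquad w_im_i^{-1/2}\lessapprox(V_n/n)^{1/2}.\tag{3.11}$$

Call a term *negligible* if it is $\tilde O\{w_im_i^{-1/2}\exp(-\ell^{2/3})\}$. Negligible terms sum over $i$ to $o\{(V_n/n)^{1/2}\}$.

Each $\phi_j$ is $g^{p/2}$ times a smooth function of $(y,\sqrt g,g'/g,g''/g,g'''/g)$ with polynomially bounded derivatives. Consider the integrands of $T_i$ and $T_i^*$ at arguments with $F/F_i\in[1/2,2]$ and $F',F'',F'''\lessapprox F_i$. They have two properties.

**(D1)** For the parts containing $\theta$, a derivative of order $k$ in $F,\dots,F'''$, and of any fixed order in $(y,u)$, is $\tilde O(w_iF_i^{-k})$. For $T_i^*$ there is a further factor $\varepsilon^2$.

**(D2)** The Poisson part involves no derivative of $F$. Its derivatives of order $k$ in $(y,\log F)$ are $\tilde O(w_ib_i^{-k})$.

We also use a standard bias bound. If $a,a'>0$ and $U$ has order greater than $a+a'$, then

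$$\Big|\int(U_b*\varphi_1-\varphi_1)\varphi_2\Big|\le Cb^{a+a'}\|\varphi_1\|_{B^a_{1,\infty}}\|\varphi_2\|_{C^{a'}}.\tag{3.12}$$

Indeed, Young's inequality on Littlewood–Paley blocks puts the cross-correlation of $\varphi_1$ and $\varphi_2$ in $B^{a+a'}_{\infty,\infty}$. Compare Giné and Nickl (2008).

**Lemma 3.4.** For any sequence of designs, let $\tilde G=\sum_i(T_i+T_i^*)(\cdot\,;F)$. Then $\tilde G\to\Gamma'$ in $C^1(I)$. If $\beta$ satisfies (3.2), then $\sup_I|\tilde G-G_n|=o\{(V_n/n)^{1/2}\}$.

**Proof of Lemma 3.4.** The first claim is proved as in Lemma 3.3. For bounded $t$, one bounds $\sum_i\eta_i|U_{b_i}*\Psi'|$ by a multiple of the local maximal function of $\Psi'$. This is integrable because $\Psi'$ is locally in $L_{3/2}$.

For the second claim, $\theta$ vanishes on inactive intervals. These intervals therefore contribute $\tilde O(\varepsilon^{2p-4}n^{-19/20})$ to $G_n$, which by (3.6) is $\tilde O\{n^{-1/20}(V_n/n)^{1/2}\}$.

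On an active interval in a tail, change the variable to $t$. The function $\eta_i|dx/dt|$ has $C^{s-1}$ norm $\tilde O(\cosh u_i)$, by (2.1) and $|dt/du|\ge1$. By (3.12) and Lemma 3.1(iii), smoothing $\Psi$ causes an error $\tilde O(w_ib_i^s)$ if $p>1$, and $\tilde O(w_ib_i^{s+1/2})$ if $p=1$. Both are negligible under (3.2).

On the remaining bounded range of $x$ we have $N\asymp n^{4/5}$. There Lemma 3.1(i) gives the error $\tilde O\{w_i(b_i^{s+1/2}+n^{-4/5})\}$, which is also negligible. ∎

**Lemma 3.5.** For any sequence of designs and $0<\beta\le1/8$, let $\psi_n^\beta=\sum_i\psi_i(y_n;F)$. If $\beta\le\beta'\le1/8$, then

$$\operatorname{Cov}_g(\psi_n^\beta,\psi_n^{\beta'})\sim\Gamma_2^2\,\sigma_n^2(\beta).$$

Moreover $\sigma_n^2(\beta)\asymp V_n$, except that $\sigma_n^2(\beta)\asymp V_n\ell$ when $p=1$ and $\gamma=0$.

**Proof of Lemma 3.5.** Write $\psi_n^\beta=\psi^P+\psi^R$, where

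$$\psi^P=e^{-py_n/2}g^{p/2-1}N^{-p/2}\sum_i\eta_i\,(U_{b_i}*\Psi')(t)\tag{3.13}$$

and $\psi^R$ is the influence function of $\int\theta\,\partial_y(\phi_0+\varepsilon\phi_1)\,dx$. Since $\phi_0$ and $\phi_1$ contain the factor $g^{p/2+1}$, (3.4) shows that $\psi^R$ is uniformly bounded. It converges pointwise to a function $\psi^R_\infty$. As in Lemma 3.4, $\int|\psi^P|g=O(1)$.

*The case $p>1$.* Let $\psi^\circ$ be (3.13) with the sum replaced by $\Psi'(t)$. By Lemma 3.1, (3.5) and (3.6), $\int(\psi^\circ)^2g\asymp V_n$. We bound $\int(\psi^P-\psi^\circ)^2g$ on three regions.

- On $t>t_1$ it is at most $\{Ce^{-t_1}+o(1)\}V_n$.
- On $t<-t_1$ it is at most $Ce^{-(1-1/\alpha)t_1}V_n$.
- On $|t|\le t_1$ it is $o(V_n)$, by Lebesgue's differentiation theorem, the $L_2$ maximal inequality and (3.5).

Letting $t_1\to\infty$ shows that the whole integral is $o(V_n)$.

In case (a), $\varepsilon^{4p-4}r\to0$, so dominated convergence gives $\psi_n^\beta\to\psi$ in $L_2(f)$. The limit is not constant. Indeed, replacing $f$ by $f(\cdot/\lambda)/\lambda$ changes $\Gamma(y)$ to $\lambda^{1-p}\Gamma(y-\log\lambda)$, and differentiation gives $\int\psi\,(xf)'\,dx=\Gamma_2\ne0$.

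In case (b), $V_n\to\infty$, so $\psi^R$, the means, and any bounded range of $x$ may be dropped. On the tails, write $\int(\psi^\circ)^2g$ as an integral in $t$. By (2.2), replacing $(g,y_n)$ by $(f,y_0)$ changes the Jacobian by a factor $1+o(1)$, uniformly. This gives formula (b).

*The case $p=1$.* The variance again diverges. The product of the two functions (3.13), multiplied by $g$, is $e^{-y_n}/N$ times the product of the two sums. By Lemma 3.1(i), $\Psi'(t)^2/N\to R/(8\pi)$ as $t\to\infty$. The region $t>t_1$ has length $\sum_\pm|x_\pm|\{1+o(1)\}+O(r)$. Letting $t_1\to\infty$, it gives the first term of (c), up to a vanishing relative error and a term $o(r\ell)$. The region $t<-t_1$ gives $O(r)$.

On $|t|\le t_1$, $\Psi'$ is $c_K\Sigma$ plus a square integrable function. We have

$$|U_b*\Sigma(t)|\le C(|t-t_0|+b)^{-1/2},$$

and $U_b*\Sigma(t)=\Sigma(t)\{1+O(b/|t-t_0|)\}$ for $|t-t_0|\ge2b$. On the intervals concerned, $\log m_i=\log(n^{1/5}|x_\pm|)+O(\sqrt\ell)$. Also $|dx/dt|=r_\pm\{1+O(|t-t_0|)+o(1)\}$. The singular parts thus contribute

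$$\{1+o(1)\}\,e^{-y_0}\frac{c_K^2}{K_0}\,\beta\sum_\pm r_\pm\log(n^{1/5}|x_\pm|),$$

which is the second term of (c). The other terms are $O(r\sqrt\ell)$, by the maximal and Cauchy–Schwarz inequalities.

Finally, $V_n\asymp|x_+|+|x_-|$. We have $r_\pm\asymp|x_\pm|/\ell$ if $\gamma>0$, and $r_\pm\asymp|x_\pm|$ if $\gamma=0$. This gives the stated orders. ∎

**Proof of Theorem 3.1.** Apply Bernstein's inequality to the first subsample, with a union bound over $i$, over the possible values of $m_i$, and over a fine grid of $u$. With probability tending to one, Step 1 produces a design, and on the support of each active $\eta_i$,

$$|(\bar F_i-F)^{(j)}|\lessapprox F_i\delta_j\quad(j\le4),\qquad\|\bar F_i\|_{C^{17/4}}\lessapprox F_i,\qquad\text{where }\delta_j=m_i^{-(17-4j)/38}.\tag{3.14}$$

Indeed, the relative bias of the $j$-th derivative is $\tilde O(a_i^{17/4-j})$. Its relative random error is $\tilde O\{a_i^{-j}(m_ia_i)^{-1/2}\}$, and the Hölder bound follows by interpolating this between $j=4$ and $j=5$.

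Condition on such a first subsample. The convex criterion of Step 3 converges pointwise to $\Gamma$, so $\bar y\to y_0$.

*Bias.* By (D1), (D2) and Taylor's formula,

$$(T_i+T_i^*)(F)=\bar T_i+\bar T_i^*+\int\bar\psi_i(F-\bar F_i)+\frac12\int\bar Q_i\,(F''-\bar F_i'')^2+\text{remainder},\tag{3.15}$$

where the remainder is

$$\tilde O\{w_i(b_i^{-2}\delta_0^2+\delta_1\delta_2+\delta_2^3+\varepsilon^2\delta_3)\}.$$

Since $\varepsilon^2\lessapprox m_i^{-2/5}$, the four exponents of $m_i$ are at most $\frac14-\frac{17}{19}$, $-\frac{11}{19}$, $-\frac{27}{38}$ and $-\frac25-\frac5{38}$. All are below $-\frac12$, so the remainder is negligible.

We have $EW_i=\{(U_{d_i}*F-\bar F_i)''\}^2$. The mean of the last term of (3.3) therefore differs from the quadratic term of (3.15) by

$$\frac12\int(U_{d_i}*F-F)\,\{\bar Q_i\,(U_{d_i}*F+F-2\bar F_i)''\}''\,du .$$

By (3.14) and (D1), the second factor has $C^{1/4}$ norm $\tilde O(w_i/F_i)$. By (3.12), with $F$ smoothly localized to $J_i$, the integral is $\tilde O(w_id_i^{s+1/4})$. This is negligible because $s+1/4>9/2$.

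*Random error.* Let $P$ be the law of $Y_1$. By (3.14),

$$|\bar\psi_i-\psi_i(y;F)|\lessapprox(w_i/F_i)(b_i^{-2}\delta_0+\delta_4),$$

and this function is supported in $J_i$. Its integral against $P_n-P$ thus has root mean square $\tilde O(w_im_i^{-1/2-1/38})$.

In the Hoeffding decomposition of $\frac12\int\bar Q_iW_i$, the linear part is $P_n-P$ applied to

$$U_{d_i}*\{\bar Q_i(U_{d_i}*F-\bar F_i)''\}''.$$

Since $d_i\le a_i$ for large $n$, this function is $\tilde O(w_i\delta_4/F_i)$, and the same bound applies. The degenerate part comes from a kernel that is $\tilde O(w_iF_i^{-2}d_i^{-5})$ and vanishes unless both observations lie in $J_i$ within $2d_i$ of each other. Its root mean square is $\tilde O(w_im_i^{-1}d_i^{-9/2})$, which is negligible by the choice of $d_i$.

Together with Lemma 3.4 and $G_n(y_n)=0$, these bounds give

$$\hat G(y_n)=(P_n-P)\psi_n^\beta+o_P\{(V_n/n)^{1/2}\}.\tag{3.16}$$

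*Solving the equation.* Differentiate (3.3) $k\le2$ times in $y$. By (D1), (D2) and the estimates above, $\partial_y^k(\hat G-\tilde G)$ has root mean square

$$\tilde O\{\max_i(b_i^{-3}\delta_0+\delta_3)\},$$

uniformly on $I$. This tends to zero because $3/8<17/38$. Sobolev's inequality and Lemma 3.4 now show that $\hat G\to\Gamma'$ in $C^1(I)$, in probability. Hence $\hat y\to y_0$ in probability, and

$$\hat y-y_n=-\hat G(y_n)/\{\Gamma_2+o_P(1)\}.$$

By (3.11), $\sup|\psi_n^\beta|/(nV_n)^{1/2}\lessapprox\max_ib_i^{-1}m_i^{-1/2}$, so Lindeberg's condition holds in (3.16). Lemmas 3.5 and 3.3 complete the proof. ∎

**Proof of Theorem 3.2.** The orders of $\sigma_n^*$ are given by Lemma 3.5, and $V_n\to\int f^{p-1}$. The upper bound follows from Theorem 3.1. For $p=1$ one lets $\beta\downarrow1/(2s+1)$, using the fact that $\sigma_n^2(\beta)/\sigma_n^{*2}$ lies between $1$ and $(2s+1)\beta$.

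For the lower bound, fix $0<\beta<1/(2s+1)$. Take $g=f$ and the deterministic design $m_i=nF_i$, in which $i$ is active when $m_i\ge n^{1/20}$. Choose smooth compactly supported $\zeta_n\to\psi_\infty^R$ in $L_2(f)$ with $\|\zeta_n\|_s\le\ell$. With $\psi^P$ as in (3.13), put

$$v_n=\frac{\psi^P+\zeta_n-E_f(\psi^P+\zeta_n)}{\sqrt n\,\Gamma_2\,\sigma_n(\beta)},\qquad g_\vartheta=f(1-\vartheta v_n),\qquad\vartheta\in\mathbb R .$$

Lemma 3.1 gives $|(U_b*\Psi')^{(k)}|\le C_k\,\omega\,b^{-k-1/2}$ for every $k$. By (2.1) and (3.11), on the support of an active $\eta_i$,

$$\|v_n\circ\sinh\|_{C^j}\lessapprox m_i^{-1/2+\beta(j+1/2)},\qquad0\le j\le s.\tag{3.17}$$

Elsewhere the norm is $\tilde O(n^{-1/2})$. Thus $\|v_n\|_s\le n^{-c}$ for some $c>0$, and $g_\vartheta\in\mathcal B_n$ for each fixed $\vartheta$ and large $n$. By Lemma 3.5, $n\int v_n^2f\to1$. The log likelihood ratio of $g_\vartheta$ to $f$ is therefore $\vartheta Z_n-\vartheta^2/2+o_P(1)$, with $Z_n\to N(0,1)$.

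We next find how the optimal bandwidth moves. Use the functionals $T_i$ with the same design but with exponent $\beta'=1/8$. Lemma 3.4 then applies to both $f$ and $g_\vartheta$. Since $\beta<2/19$, (3.17) shows that these two densities differ by no more than the amounts in (3.14). Hence (3.15) holds with $f$ in the role of the pilot.

The quadratic term of (3.15) occurs only where $\theta$ does not vanish. There $|\Psi'|\le C\omega$, so (3.17) holds with $j$ in place of $j+1/2$. That term is then $\tilde O(w_im_i^{-1+4\beta})$, which is negligible. At $y=y_n(f)$, Lemma 3.5 gives

$$G_n(y;g_\vartheta)=-\vartheta\int\psi_n^{1/8}v_nf\,dx+o\{(V_n/n)^{1/2}\}=-\{\vartheta+o(1)\}\frac{\Gamma_2\,\sigma_n(\beta)}{\sqrt n}.$$

By Lemma 3.3,

$$h_n(g_\vartheta)/h_n(f)-1=\{\vartheta+o(1)\}\,\sigma_n(\beta)/\sqrt n .$$

For any selector, put $\tilde\vartheta=\sqrt n\{\tilde h/h_n(f)-1\}/\sigma_n(\beta)$. Its normalized relative error under $g_\vartheta$ is $\{1+o(1)\}\{\tilde\vartheta-\vartheta+o(1)\}$. For log likelihood ratios of the above form, the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that

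$$\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\vartheta\in\Theta}E_{g_\vartheta}\mathcal L(\tilde\vartheta-\vartheta)\ge E\mathcal L(Z).$$

Letting $\beta\uparrow1/(2s+1)$ completes the proof. ∎

**Proof of Theorem 3.3.** Let $D(z)=E|z+Z|^p$. Direct differentiation shows that $\partial^2\dot\phi/\partial(f'')^2$ is a positive multiple of

$$(10-p)D''(z)+5zD'''(z),$$

where $z$ is a positive multiple of $f''/\sqrt f$. If $p\ne10$, this is nonzero at a zero of $f''$, and such a zero exists. If $p=10$, it is nonzero wherever $f''\ne0$. So it has one sign, and is bounded away from zero, on some compact interval $J$.

Let $\zeta\ne0$ be smooth and supported in $(0,1)$, with $\int\zeta=0$. Put $m=\lceil n^{2/(4s'+1)}\rceil$ and

$$g_\xi=f+a\,m^{-s'}\sum_j\xi_j\,\zeta(mx-j),\qquad\xi_j=\pm1,$$

where the sum runs over the cells $[j/m,(j+1)/m]$ contained in $J$. For small $a$ these are densities with $\|g_\xi/f-1\|_{s'}\le\delta$. They converge to $f$ in every lower norm, so Lemma 3.3 applies uniformly in $\xi$.

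The likelihood ratio of the uniform mixture over $\xi$, relative to $f$, has second moment at most

$$\prod_j\cosh(Cna^2m^{-2s'-1})\le\exp(C'a^4).$$

For small $a$, the two laws are thus within total variation distance $1/2$.

Now compare $G_n(y;g_\xi)$ with $G_n(y;f)$ at $y=y_n(f)$. On $J$, by Lemma 3.1(i), the integrand of $G_n$ is

$$\partial_y(\phi+\varepsilon\phi_1+\varepsilon^2\phi_2)+O(n^{-4/5}).$$

The term in $\phi_2$ changes by $O(\varepsilon^2m^{3-s'})=o(n^{-1/2})$. Expand the other two terms about $f$. The linear part is $O(m^{-s'-1/4})$, because the influence functions lie in $C^{1/4}(J)$ and $\int\zeta=0$. The part quadratic in $(g_\xi-f)''$ has exact order $m^{-2(s'-2)}$, by the choice of $J$. All other parts are of smaller order.

Since $s'<17/4$, the quadratic part dominates. By Lemma 3.3,

$$|\log h_n(g_\xi)-\log h_n(f)|\ge c\,n^{-4(s'-2)/(4s'+1)}\quad\text{for all }\xi .$$

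A selector violating the theorem, with a sufficiently small constant, would give a test of $f$ against the mixture whose two error probabilities sum to less than $1/2$. This contradicts the total variation bound. ∎

## 4. Examples

### 4-1. Normal Mixtures

The four densities in the simulation study of Song, Seog and Cho are finite normal mixtures. For any such mixture and any $p>1$, the proposed selector is efficient at the rate $n^{-1/2}$.

For $p=1$, let $\lambda$ be the largest standard deviation of a component. Then $|x_\pm|\sim\lambda(\frac85\log n)^{1/2}$ and $r_\pm\sim\lambda^2/|x_\pm|$. With the Epanechnikov kernel, case (c) becomes

$$\sigma_n^2(\beta)\sim\frac{\lambda e^{-y_0}}{\Gamma_2^2}\Big(\frac3{5\pi}+\frac{27\beta}{16e^3}\Big)\Big(\frac{\log n}{10}\Big)^{1/2}.$$

The best relative error thus has order $n^{-1/2}(\log n)^{1/4}$ for every $s>17/4$. The choice $\beta=1/8$, which needs no knowledge of $s$, has an asymptotic variance less than six percent above the bound of Theorem 3.2.

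### 4-2. Heavier Tails

For the logistic density the best rate is $n^{-1/2}$ if $p>1$, and $(\log n/n)^{1/2}$ if $p=1$. For the Student density with $d>1$ degrees of freedom, put $p_*=1+1/(d+1)$. Theorem 3.2 gives the following rates.

| Loss | Best relative error |
|---|---|
| $p>p_*$ | $n^{-1/2}$ |
| $p=p_*$ | $n^{-1/2}(\log n)^{1/2}$ |
| $1<p<p_*$ | $n^{-1/2+2(p_*-p)/5}$ |
| $p=1$ | $n^{-1/2+2/\{5(d+1)\}}(\log n)^{1/2}$ |

These results are asymptotic. The tuning constants in Section 3-1 were chosen for the proofs, and we have not studied the selector in small samples. The Gaussian kernel, densities with zeros, and power tails of index at most $\max(1,2/p)$ are not covered.
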